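# Provably Exact Planning in Regularized MDPs and Games with Finitely Many Simulator Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a simulator in discounted Markov decision processes (MDPs) and zero-sum games whose state spaces are arbitrarily large and whose objectives are regularized, for example by entropy. The SmoothCruiser algorithm estimates the optimal value of a state to accuracy $\epsilon$ with $\tilde O(\epsilon^{-4})$ simulator calls. We determine the optimal dependence on $\epsilon$, both for acting and for estimating values. First, we give an algorithm that draws an action from *exactly* the optimal entropy-regularized policy, using an expected number of calls that is finite and independent of the number of states. Under a hard budget, $\Theta(\log(1/\epsilon))$ calls are necessary and sufficient for total variation error $\epsilon$. Second, we give an unbiased estimator of the optimal value with finite variance and finite expected cost, which yields the minimax rate $\Theta(\epsilon^{-2}\log(1/\delta))$. Both results hold for every discount factor and every positive regularization strength.

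## 1 Introduction

Planning far ahead in a stochastic environment can take a great deal of simulation. Consider a robot choosing its next move in a crowded hall. Each simulated move leads to a situation that it has never seen before. Judging that situation requires solving another planning problem, whose outcomes are again new. Planners usually cut this recursion off at some depth and replace expectations by averages, so higher accuracy requires a tree that is both deeper and wider. How much of this growth is necessary?

In this paper, we answer this question for regularized objectives, in which the maximum in the Bellman equation is replaced by a smooth function such as log-sum-exp. Grill et al. (2019) showed that smoothness allows values to be estimated with $\tilde O(\epsilon^{-4})$ calls, regardless of the number of states. This leaves a gap to the $\epsilon^{-2}$ calls needed to estimate a single mean. It also leaves open whether an agent that only wants to act must pay for accurate values at all.

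We show that it need not. The following table gives the minimax number of calls for entropy regularization, with the number of actions, the discount factor and the temperature held fixed.

| Task | Simulator calls |
|---|---|
| Sample the optimal action exactly | $\Theta(1)$ in expectation |
| Sample it within total variation $\epsilon$ | $\Theta(\log(1/\epsilon))$ in the worst case |
| Estimate the optimal value within $\epsilon$, with probability $1-\delta$ | $\Theta(\epsilon^{-2}\log(1/\delta))$ |

Our algorithms, presented in Section 4, run a coarse planner whose accuracy does not depend on $\epsilon$. They treat the optimal solution as a perturbation of the coarse one and correct for the perturbation by calling themselves. The corrections are rare enough that each call creates fewer than one new call on average. The recursion therefore ends without a depth limit and leaves no bias.

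In Section 5, we prove the matching lower bounds. We also show that our polynomial dependence on the inverse temperature cannot be avoided.

## 2 Related Work

**Planning with a simulator.** Sparse sampling (Kearns et al., 2002) has a cost that is independent of the state space but superpolynomial in $1/\epsilon$. TrailBlazer (Grill et al., 2016) improves on it for favorable instances. Beck et al. (2023) obtain a worst-case cost $\epsilon^{-c}$, where $c$ depends on the discount factor and the number of actions. For regularized MDPs and turn-based games, Grill et al. (2019) obtain the exponent 4. A follow-up by Dam (2026), which we quote from memory, reaches the exponent 3 with second-order expansions. Meunier et al. (2025) give polynomial bounds for entropy-regularized MDPs with general action spaces. Like SmoothCruiser, our value estimator linearizes the backup around a rough estimate and samples one action from the gradient.

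**Multilevel Monte Carlo.** We use the multilevel method (Giles, 2008) and its randomized, unbiased form (McLeish, 2011; Rhee and Glynn, 2015). The closest result to our value bound is that of Syed and Wang (2023), who attain $O(\epsilon^{-2})$ for smooth nested expectations of a *fixed* depth. Their constant grows exponentially with the depth. A discounted problem has effective depth of order $\log(1/\epsilon)$, so their result does not give the rate $\epsilon^{-2}$ here. Our bounds on variance and cost are uniform in the depth.

**Exact simulation.** A Bernoulli factory turns coins of unknown bias $p$ into a coin of bias $f(p)$. We use the factories of Nacu and Peres (2005) and Huber (2016). Dughmi et al. (2017) sample exactly from the softmax of unknown means, which is the one-step case of our problem. Our subroutine `Base` is a version of their exponential Bernoulli race. Poisson rejection and Poisson product estimators appear in Beskos et al. (2006), and subcritical recursion underlies the perfect sampler of Anand and Jerrum (2022). The difficulty in planning is that the coins needed at one state must themselves be produced by factories at its successors. Direct nesting then produces a supercritical recursion.

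**Reward shaping.** We make the recursion subcritical by subtracting an approximate value function, as in potential-based shaping (Ng et al., 1999). Our potential is defined through the *mean output* of a randomized planner and is never computed.

## 3 Problem Setting

We write $[K]=\{1,\dots,K\}$. For vectors, $\|\cdot\|$ is the maximum norm. For random variables, $\|\cdot\|_{L^2}$ is the root mean square. Logarithms are natural.

### 3.1 Environment and simulator

The environment has a countable state space $\mathcal S$, an action set $[K]$ with $K\ge2$, and a discount factor $\gamma\in(0,1)$. Countability serves only to avoid questions of measurability. We set $H=1/(1-\gamma)$.

A *simulator call* at $(s,a)$ returns an independent sample $(r,s')$ of a reward $r\in[-1,1]$ and a next state. Our algorithms call the simulator only at the input state and at states that it has already returned.

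### 3.2 Backup functions

Each state has a known, continuously differentiable *backup* $F_s:\mathbb R^K\to\mathbb R$.

**Assumption 1.** For all $s$ and $x$, we have $F_s(0)=0$ and $\|\nabla F_s(x)\|_1\le1$.

This assumption is in force throughout. By contraction, the equations
$$Q^\star(s,a)=\mathbb E[r+\gamma V^\star(s')\mid s,a],\qquad V^\star(s)=F_s(Q^\star(s,\cdot))$$
have a unique bounded solution, and $|Q^\star|,|V^\star|\le H$. The condition $F_s(0)=0$ is a normalization, since bounded offsets can be moved into the rewards and the problem rescaled.

When the gradients are probability vectors, the *optimal policy* is $\pi^\star(\cdot\mid s)=\nabla F_s(Q^\star(s,\cdot))$.

**Entropic backups.** Our main example has a temperature $\lambda\in(0,1]$ and signs $\sigma_s\in\{-1,1\}$:
$$F_s(x)=\sigma_s\lambda\log\Big(\frac1K\sum_a e^{\sigma_sx_a/\lambda}\Big),\qquad \nabla F_s(x)_a\propto e^{\sigma_sx_a/\lambda}.$$
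Positive signs give an entropy-regularized MDP. Mixed signs give a turn-based zero-sum game. Temperatures above one reduce to $\lambda=1$ by rescaling.

For value estimation, we need only the following condition.

**Assumption 2.** There are $L\ge1$ and $\beta\in(0,1]$ such that $\|\nabla F_s(x)-\nabla F_s(y)\|_1\le(L\|x-y\|)^\beta$ for all $s,x,y$.

Entropic backups satisfy it with $\beta=1$ and $L=1/\lambda$. The case $\beta=1$ contains the smooth backups of Grill et al. (2019).

### 3.3 The planning problem

A planner receives a state $s$ and access to the simulator. We consider three kinds of planner.

- An *exact sampler* halts almost surely and returns an action with law $\pi^\star(\cdot\mid s)$.
- An *$\epsilon$-sampler* returns an action whose law is within total variation $\epsilon$ of $\pi^\star(\cdot\mid s)$.
- An *$(\epsilon,\delta)$-estimator* returns a number within $\epsilon$ of $V^\star(s)$ with probability at least $1-\delta$.

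We take $\epsilon,\delta\in(0,1/2]$. Guarantees and cost bounds must hold uniformly over environments, with no dependence on $|\mathcal S|$. An agent that runs an exact sampler at every state it visits follows $\pi^\star$ itself.

## 4 Main Algorithms

Both algorithms have two components: a coarse planner and a recursive correction. All subroutine calls use fresh randomness. Proofs appear in the appendices.

### 4.1 Warm start

**Definition 1.** For $\eta\in(0,1]$, an *$\eta$-warm start* is a randomized procedure `Warm`$(s)$ that makes at most $N_\eta$ simulator calls and returns $x\in[-H,H]^K$ with $\mathbb E\|x-Q^\star(s,\cdot)\|^4\le\eta^4$. We take $N_\eta\ge1$.

Any such procedure can be used, including a learned critic of this accuracy. A standard multilevel construction shows that one always exists.

**Lemma 1.** There is an $\eta$-warm start with $N_\eta\le(2H/\eta)^{CH\log K}$, where $C$ is an absolute constant.

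### 4.2 Sampling the optimal action

Let $q(s,\cdot)$ be the mean of `Warm`$(s)$, and define its Bellman residual
$$b(s,a)=\mathbb E\big[r+\gamma F_{s'}(q(s',\cdot))\mid s,a\big]-q(s,a).$$
An individual run of `Warm` may be far off. Its mean, however, satisfies $|q-Q^\star|\le\eta$ with certainty, and hence $|b|\le2\eta$. This deterministic promise is what a Bernoulli factory requires.

When the gradients are probability vectors, the fundamental theorem of calculus gives
$$F_s(x+y)-F_s(x)=\mathbb E[y_a],\qquad t\sim\mathrm{Unif}[0,1],\quad a\sim\nabla F_s(x+ty).\tag{1}$$
The error $D=Q^\star-q$ therefore satisfies
$$D(s,a)=b(s,a)+\gamma\,\mathbb E[D(s',a')],\qquad a'\sim\nabla F_{s'}\big((q+tD)(s',\cdot)\big).\tag{2}$$

Algorithm 1 simulates (2). A *signed coin* is a random variable with values in $\{-1,1\}$. Any sample $Y\in[-1,1]$ can be rounded randomly to a signed coin with the same mean. With $B=4H\eta$, the routine `Coin` returns a signed coin of mean $D/B$. It obtains $a'$ from `Tilt`, which proposes an action from $\nabla F_{s'}(q(s',\cdot))$ and corrects the proposal by rejection. Since $B$ is much smaller than $\lambda$, most proposals are accepted without a recursive call.

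> **Algorithm 1: Exact sampling for entropic backups**
>
> Set $\eta=\lambda/(32H^2)$, $B=4H\eta$ and $\theta=2B/\lambda=1/(4H)$. On input $s$, return `Tilt`$(s,1)$.
>
> **`Base`$(s,t)$.** Repeat:
> 1. Draw $a$ uniformly from $[K]$, and draw $n\sim\mathrm{Poisson}(2Ht/\lambda)$.
> 2. Independently $n$ times, draw $x\leftarrow$ `Warm`$(s)$ and raise an objection with probability $(\max_{a'}\sigma_sx_{a'}-\sigma_sx_a)/(2H)$.
> 3. If there was no objection, return $a$.
>
> **`Tilt`$(s,t)$.** Repeat:
> 1. Draw $a\leftarrow$ `Base`$(s,1)$ and $n\sim\mathrm{Poisson}(\theta t)$.
> 2. Call `Coin`$(s,a)$ $n$ times. If every outcome equals $\sigma_s$, return $a$.
>
> **`Raw`$(s,a)$.**
> 1. Draw $(r,s')$ from the simulator, $t\sim\mathrm{Unif}[0,1]$, and $a'\leftarrow$ `Base`$(s',t)$.
> 2. Draw $x\leftarrow$ `Warm`$(s)$ and $x'\leftarrow$ `Warm`$(s')$.
> 3. Round $(r+\gamma x'_{a'}-x_a)/(2H)$ to a signed coin and return it.
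>
> **`Coin`$(s,a)$.**
> 1. With probability $1-\gamma$, use calls to `Raw`$(s,a)$ to return a signed coin whose mean is $H/(2\eta)$ times theirs (Lemma 3).
> 2. Otherwise, draw $s'$ from the simulator, $t\sim\mathrm{Unif}[0,1]$, and $a'\leftarrow$ `Tilt`$(s',t)$. Return `Coin`$(s',a')$.

**Theorem 1.** For entropic backups, Algorithm 1 is an exact sampler. Its expected number of simulator calls is
$$O\big(KH^6\lambda^{-3}N_\eta\big),\qquad \eta=\frac{\lambda}{32H^2}.$$
There is also an $\epsilon$-sampler that never makes more than $C(K,\gamma,\lambda)\log(1/\epsilon)$ calls.

Thus, up to polynomial factors, acting exactly optimally costs no more than planning to one fixed accuracy.

### 4.3 Estimating the optimal value

Our second algorithm applies to every backup that satisfies Assumption 2. At the current state $s$, let
$$\ell_x(y)=F_s(x)+\langle\nabla F_s(x),y-x\rangle$$
be the tangent plane at $x$. The algorithm first estimates the tangent plane at a warm start, which takes at most one recursive call. It removes the linearization error by occasionally sampling the difference between the tangent planes at two successively better centers.

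> **Algorithm 2: `Value`$(s)$**
>
> Set $M=12H^2$ and $\eta=L^{-1}\big(\beta/(1000KH^{3/2})\big)^{1/\beta}$. For $j\ge0$, set $\eta_j=2^{-j}\eta$. For $j\ge1$, set
> $$n_j=\Big\lceil \frac{KM^2}{\eta_j^2}\Big\rceil,\qquad p_j=\frac{(2^\beta-1)2^{-\beta j}}{22HKn_j}.$$
> A *$Q$-sample* for action $a$ is $r+\gamma\,$`Value`$(s')$, where $(r,s')$ is drawn at $(s,a)$. A *level-$0$ center* is an output of `Warm`$(s)$. For $j\ge1$, coordinate $a$ of a *level-$j$ center* is the median of five averages, each of $n_j$ $Q$-samples for $a$.
>
> 1. Draw $x\leftarrow$ `Warm`$(s)$. Set $g=\nabla F_s(x)$ and $X=F_s(x)-\langle g,x\rangle$.
> 2. Select action $a$ with probability $|g_a|$, and no action with the remaining probability. If $a$ is selected, draw $(r,s')$ at $(s,a)$ and add $\mathrm{sgn}(g_a)\,r$ to $X$. In that case, with probability $\gamma$, also add $\mathrm{sgn}(g_a)\,$`Value`$(s')$.
> 3. Select level $j\ge1$ with probability $p_j$. With the remaining probability, return $X$.
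> 4. Independently draw centers $x_{j-1}$ and $x_j$ of levels $j-1$ and $j$, and a vector $y_j$ that averages $n_j$ $Q$-samples per action.
> 5. Return $X+\Delta_j/p_j$, where $\Delta_j=\ell_{x_j}(y_j)-\ell_{x_{j-1}}(y_j)$.

The medians turn a second-moment bound on the recursive calls into a fourth-moment bound on the centers. As a result, the number of moments that we must control does not grow with the depth.

**Theorem 2.** Under Assumption 2, `Value`$(s)$ halts almost surely. It has mean $V^\star(s)$ and second moment at most $144H^4$, and it makes at most $8HN_\eta$ simulator calls in expectation. Consequently, there is an $(\epsilon,\delta)$-estimator that never makes more than
$$O\big(H^5N_\eta\,\epsilon^{-2}\log(1/\delta)\big)$$
calls. Here $\eta$ is as in Algorithm 2 and does not depend on $\epsilon$ or $\delta$.

### 4.4 Extensions

Exact sampling does not depend on the form of the softmax, although we obtain less explicit constants without it.

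**Theorem 3.** Suppose that the backups belong to a finite family of $C^\infty$ functions whose gradients are strictly positive probability vectors. Then there is an exact sampler whose expected number of simulator calls is bounded in terms of $\gamma$ and the family alone.

Theorems 2 and 3 cover entropy-regularized zero-sum games with *simultaneous* moves (Appendix D). In such games, we can therefore draw actions exactly from the regularized equilibrium.

## 5 Lower Bounds

The lower bounds already hold for entropy-regularized MDPs with finitely many states. Parts (b) and (c) build on the hidden-leaf tree of Kearns et al. (2002).

**Theorem 4.** Consider entropic backups with $\sigma_s\equiv1$.

(a) An $\epsilon$-sampler that never makes more than $T$ calls must have $T+1\ge c(K,\gamma,\lambda)\log\frac1{K\epsilon}$, where $c(K,\gamma,\lambda)>0$.

Suppose further that $4\lambda\log K\le\gamma$, and set
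$$n_\lambda=K^{-2}(4\lambda\log K)^{-\log K/\log(1/\gamma)}.$$

(b) Every $\frac1{10}$-sampler makes at least $n_\lambda/2$ calls in expectation on some MDP.

(c) For $\epsilon\le\lambda/8$ and $\delta\le1/10$, an $(\epsilon,\delta)$-estimator that never makes more than $T$ calls must have
$$T\ge\frac{n_\lambda\lambda^2}{684\,\epsilon^2}\log\frac1{5\delta}.$$

For any $\lambda$, the bound $\Omega(\epsilon^{-2}\log(1/\delta))$ for small $\epsilon$ and $\delta$ also follows from estimating the mean of a Bernoulli reward. This establishes all three rows of the table in Section 1.

Moreover, $\log K/\log(1/\gamma)\ge\gamma H\log K$. For $\gamma\ge1/2$, Lemma 1 and Theorems 1 and 4(b) therefore show that the optimal expected cost of exact sampling is $(1/\lambda)^{\Theta(H\log K)}$ as $\lambda\to0$.

## 6 Conclusion and Future Work

We determined how the cost of regularized planning depends on the required accuracy. Values can be estimated at the ordinary Monte Carlo rate, and optimal actions can be drawn with no error at finite expected cost. The expensive part of planning is needed only up to a fixed accuracy, set by the temperature and the horizon.

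Several questions remain. Our bounds determine the exponent of $1/\lambda$ only up to a constant factor, and we have not optimized the polynomial overhead in Theorem 1. Can a warm start of accuracy $\lambda$, rather than $\lambda/H^2$, be made exact with polynomial overhead? For simultaneous-move games, can the constant in Theorem 3 be made polynomial in $1/\lambda$?

---

# Appendices

The appendices are arranged as follows.

- Appendix A constructs the warm start and proves a lemma on recursion.
- Appendix B analyzes Algorithm 1.
- Appendix C analyzes Algorithm 2.
- Appendix D treats general smooth backups.
- Appendix E proves the lower bounds.

## A Preliminaries

### A.1 Proof of Lemma 1

Let $Q^{(h)}$ be the result of $h$ Bellman iterations started at zero. Then $|Q^{(h)}|\le H$ and $|Q^{(h)}-Q^\star|\le\gamma^hH$. Set $e_h=H(19K)^{h/2}$ and $c_h=(6K)^h$. For each $j\ge0$, we construct an estimator $A_{h,j}(s)$ that uses at most $c_h16^j$ calls and satisfies
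$$\mathbb E\|A_{h,j}(s)-Q^{(h)}(s,\cdot)\|^2\le e_h^24^{-j}.$$

Take $A_{0,j}=0$. For $h\ge1$, draw $(r,s')$ at $(s,a)$ and define
$$U_0=r+\gamma F_{s'}(A_{h-1,0}(s')),\qquad U_i=\gamma F_{s'}(A_{h-1,i}(s'))-\gamma F_{s'}(A_{h-1,i-1}(s'))\quad(i\ge1).$$
Coordinate $a$ of $A_{h,j}(s)$ is the sum, over $i=0,\dots,j$, of an average of $8^{j-i}$ independent copies of $U_i$.

The means telescope, so the bias is at most $e_{h-1}2^{-j}$. Since $\|U_i\|_{L^2}\le3e_{h-1}2^{-i}$, the variance is at most
$$9e_{h-1}^2\sum_{i\le j}4^{-i}8^{i-j}\le18e_{h-1}^24^{-j}.$$
Summing the mean squared errors over the $K$ coordinates proves the error bound. The cost is at most $K\sum_{i\le j}8^{j-i}\cdot3c_{h-1}16^i\le c_h16^j$.

Choose $h=\lceil H\log(4H^2/\eta^2)\rceil$, and the least $j$ with $e_h2^{-j}\le\eta^2/(4H)$. Clip the output to $[-H,H]^K$. Its error relative to $Q^\star$ is at most $2H$ and has root mean square at most $\eta^2/(2H)$. Its fourth moment is therefore at most $\eta^4$. The cost is at most $(6\cdot19^2K^3)^h(8H^2/\eta^2)^4$, which has the stated form. ∎

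### A.2 Subcritical recursion

We will replace recursive calls by *substitutes*: subroutines that halt almost surely and return independent outputs of the right type, with a law that depends only on the argument.

**Lemma 2.** Suppose that, for every argument and every substitute, a recursive procedure halts almost surely, makes at most $m<1$ recursive calls in expectation, and makes at most $c$ simulator calls of its own in expectation. Then the full recursion halts almost surely and makes at most $c/(1-m)$ simulator calls in expectation. Replacing the calls at depth $d$ by a substitute changes the run with probability at most $m^d$.

*Proof.* Truncate the recursion at depth $d$ with a substitute. By induction, all calls halt. Whether a call occurs is decided before its own randomness is used, so the expected number of calls at depth $k\le d$ is at most $m^k$.

Run the full and truncated recursions on the same randomness. They agree unless a call at depth $d$ occurs, which has probability at most $m^d$. Letting $d\to\infty$ proves that the full recursion halts. The calls at depths below $d$ cost at most $c\sum_km^k$ in expectation, so Fatou's lemma gives the cost bound. ∎

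## B Proofs for Algorithm 1

The proof has three steps. We first amplify the residual. We then show that any `Base` and `Tilt` with suitable properties give an exact sampler. Finally, we verify these properties and bound the tail of the cost.

### B.1 Amplifying the residual

We use two published results.

**Fact 1** (Huber, 2016). Given $C>1$, $\zeta\in(0,1)$ and independent Bernoulli$(p)$ coins with $Cp\le1-\zeta$, one can sample Bernoulli$(Cp)$ using at most $9.5C/\zeta$ coins in expectation.

**Fact 2** (Nacu and Peres, 2005). If $I\subset(0,1)$ is a closed interval and $f:I\to(0,1)$ is real analytic, one can sample Bernoulli$(f(p))$ for $p\in I$ using a number $N$ of coins that has an exponential tail.

The tail in Fact 2 is uniform over $I$. Indeed,
$$\Pr\nolimits_{p'}(N>n)\le\max\Big(\frac{p'}p,\frac{1-p'}{1-p}\Big)^n\Pr\nolimits_p(N>n),$$
so an exponential bound at $p$ extends to a neighborhood of $p$, and $I$ is compact.

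**Lemma 3.** Let $0<\rho<1/2$. From signed coins of unknown mean $z\in[-\rho,\rho]$, one can produce a signed coin of mean $z/(2\rho)$ using $O(\rho^{-2})$ coins in expectation. Alternatively, one can do so using a number of coins that has an exponential tail, uniformly in $z$.

*Proof.* An input coin equals $1$ with probability $(1+z)/2$. Multiply this probability by $2/(1+2\rho)$ and take the complement. This gives a coin of bias
$$\frac{2\rho-z}{1+2\rho}\in\Big[\frac{\rho}{1+2\rho},\frac{3\rho}{1+2\rho}\Big].$$
Multiply by $(1+2\rho)/(4\rho)$ to obtain the bias $\frac12-\frac z{4\rho}\in[\frac14,\frac34]$. Return $-1$ on heads and $1$ on tails. With Fact 1, each multiplication uses $O(1/\rho)$ coins in expectation. Using Fact 2 for both multiplications gives the second claim. ∎

### B.2 Correctness of the recursion

Below, $q$ and $u$ inside $F_s$ stand for the vectors $q(s,\cdot)$ and $u(s,\cdot)$.

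**Lemma 4.** Suppose that the gradients are probability vectors, $\eta<1/2$ and $B=4H\eta$. Suppose also that the following hold for all $s$ and all $t\in[0,1]$.

1. `Base`$(s,t)$ samples from $\nabla F_s(tq)$ with at most $c$ simulator calls in expectation.
2. For every $u$ with $|u|\le B$, if `Coin` is replaced by independent signed coins of means $u/B$, then `Tilt`$(s,t)$ samples from $\nabla F_s(q+tu)$. In expectation, it uses at most $1/(2H)$ of these coins and at most $c$ other simulator calls.

Then `Tilt`$(s,1)$ is an exact sampler with expected cost $O(H\eta^{-2}(c+N_\eta))$.

*Proof.* Apply (1) with $x=0$ and $y=q(s',\cdot)$. It shows that $x'_{a'}$ in `Raw` has conditional mean $F_{s'}(q)$ given $s'$. Also, $|r+\gamma x'_{a'}-x_a|\le2H$. Hence `Raw` is well defined and has mean $b/(2H)$, which is at most $\rho=\eta/H$ in absolute value. By Lemma 3, the first branch of `Coin` has mean $b/(4\eta)$ and expected cost $O(H^2\eta^{-2}(c+N_\eta))$.

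For any substitute, `Coin` makes at most
$$\gamma\Big(1+\frac1{2H}\Big)\le1-\frac1{2H}$$
recursive calls in expectation. Its first branch has probability $1/H$, so its own expected cost is $c_0=O(H\eta^{-2}(c+N_\eta))$. By Lemma 2, it halts almost surely and has total expected cost at most $2Hc_0$.

Now define $u(s,a)$ as $B$ times the actual mean of `Coin`$(s,a)$. Then $|u|\le B$, so the second hypothesis applies to this $u$. Using $B(1-\gamma)=4\eta$ and (1), we get
$$u(s,a)=b(s,a)+\gamma\,\mathbb E\big[F_{s'}(q+u)-F_{s'}(q)\mid s,a\big].$$
By the definition of $b$, the bounded function $q+u$ solves the Bellman equation. Uniqueness gives $q+u=Q^\star$. Thus `Tilt`$(s,1)$ has law $\pi^\star(\cdot\mid s)$, and its expected cost is at most $c+c_0$. ∎

### B.3 Proof of Theorem 1

We use the following property of the Poisson distribution. Among a Poisson$(\mu)$ number of independent trials with success probability $p$, there is no success with probability $e^{-\mu p}$.

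**The routine `Base`.** Let $\kappa=\mathbb E\max_a\sigma_sx_a$, where $x\leftarrow$ `Warm`$(s)$. A proposal $a$ is accepted with probability $\exp(-t(\kappa-\sigma_sq(s,a))/\lambda)$. The output therefore has law $\nabla F_s(tq)$.

The warm-start guarantee gives $\kappa\le\max_a\sigma_sq(s,a)+2\eta$. Each round thus succeeds with probability at least $e^{-2\eta/\lambda}/K\ge1/(2K)$. The expected cost is at most $4KHN_\eta/\lambda$.

**The routine `Tilt`.** A signed coin of mean $u(s,a)/B$ differs from $\sigma_s$ with probability $(1-\sigma_su(s,a)/B)/2$. A proposal $a$ is therefore accepted with probability
$$\exp\big(-t(B-\sigma_su(s,a))/\lambda\big)\ge e^{-\theta}.$$
Proposals have law $\nabla F_s(q)$, so the output has law $\nabla F_s(q+tu)$. There are at most $e^\theta$ rounds in expectation. They use at most $\theta e^\theta\le1/(2H)$ coins in expectation.

Lemma 4 now applies with $c=O(KHN_\eta/\lambda)$. This proves exactness and the bound on the expected cost.

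**A hard budget.** Use the warm start of Lemma 1 and the second version of Lemma 3. Call a nonnegative random variable *light* if it has an exponential tail with constants that depend only on $K,\gamma,\lambda$.

Suppose that $N$ is light and that each $T_i$ is light conditionally on the past. Then $\sum_{i\le N}T_i$ is light. To see this, bound its tail at $n$ by
$$\Pr(N>c'n)+\Pr\Big(\sum_{i\le c'n}T_i>n\Big)$$
and apply Chernoff's inequality with a small constant $c'$. It follows that `Base`, `Raw` and the first branch of `Coin` have light costs.

At the start of each call to `Coin`, draw in advance its branch, its $t$, and the Poisson counts for its `Tilt` up to the first zero. A zero count forces acceptance. The call therefore has at most $Z$ children, where $Z=0$ on the first branch and $Z$ is one plus the sum of these counts on the second. The variables $Z$ of successive calls are independent, identically distributed and light, with
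$$\mathbb EZ\le\gamma(1+\theta e^\theta)<1.$$
If more than $k$ calls occur, then the first $k$ of these variables sum to at least $k$. By Chernoff's inequality, the total number of calls to `Coin` is light.

Every round of `Tilt` except the last makes a recursive call, so the total number of rounds is light as well. Hence the total cost is light. Stop the algorithm after $C(K,\gamma,\lambda)\log(1/\epsilon)$ simulator calls and return an arbitrary action if it has not finished. This changes the output with probability at most $\epsilon$. ∎

## C Proofs for Algorithm 2

We prove Theorem 2 by bounding the cost, then the first two moments, and finally the failure probability.

### C.1 Expected cost

Level $j$ uses at most $11Kn_j$ $Q$-samples, and $\sum_{j\ge1}11Kn_jp_j=1/(2H)$. In particular, $\sum_jp_j<1$. The expected number of recursive calls is at most
$$\gamma+\frac1{2H}=1-\frac1{2H}.$$
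The procedure's own expected cost is at most $2N_\eta+2\le4N_\eta$. By Lemma 2, it halts almost surely and has expected cost at most $8HN_\eta$.

### C.2 Mean and second moment

Let $X_0(s)$ be $F_s$ applied to `Warm`$(s)$. For $d\ge1$, let $X_d(s)$ be the output of Algorithm 2 with its recursive calls replaced by $X_{d-1}$. Define $V_0=\mathbb EX_0$ and
$$Q_d(s,a)=\mathbb E[r+\gamma V_{d-1}(s')\mid s,a],\qquad V_d(s)=F_s(Q_d(s,\cdot)).$$
Since $|V_0-V^\star|\le\eta$, both $|Q_d-Q^\star|$ and $|V_d-V^\star|$ are at most $\gamma^d\eta$.

**Lemma 5.** For all $d$ and $s$, we have $\mathbb EX_d(s)=V_d(s)$ and $\|X_d(s)\|_{L^2}\le M$.

*Proof.* The case $d=0$ is immediate. Assume the claim for $d-1$. Fix $s$, and write $F=F_s$ and $Q=Q_d(s,\cdot)$. A $Q$-sample for $a$ has mean $Q_a$ and root mean square at most $1+\gamma M\le M$.

*The centers.* Put $\tau^2=M^2/n_j\le\eta_j^2/K$. If a median of five averages deviates from $Q_a$ by more than $v$, then at least three of the averages do. By Chebyshev's inequality, this has probability at most $10(\tau/v)^6$. The fourth moment of the deviation is thus at most
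$$\int_0^\infty4v^3\min\{1,10(\tau/v)^6\}\,dv=3\cdot10^{2/3}\tau^4\le14\tau^4.$$
Summing over coordinates gives, for $j\ge1$,
$$\mathbb E\|x_j-Q\|^4\le(2\eta_j)^4,\qquad \mathbb E\|y_j-Q\|^2\le\eta_j^2.\tag{3}$$
The first inequality also holds for $j=0$, because $|Q_d-Q^\star|\le\eta$.

*The corrections.* Write
$$\Delta_j=\big[\ell_{x_j}(Q)-F(Q)\big]-\big[\ell_{x_{j-1}}(Q)-F(Q)\big]+\big\langle\nabla F(x_j)-\nabla F(x_{j-1}),\,y_j-Q\big\rangle.$$
Assumption 2 gives $|\ell_x(Q)-F(Q)|\le L^\beta\|x-Q\|^{1+\beta}$. We combine this with (3), the inequality $2+2\beta\le4$, and the independence of $y_j$ from the centers. This yields
$$\|\Delta_j\|_{L^2}\le L^\beta(2\eta_j)^{1+\beta}+L^\beta(4\eta_j)^{1+\beta}+(6L\eta_j)^\beta\eta_j\le26\,\eta_j(L\eta_j)^\beta.$$

Let $Y$ be the term added in step 5, with $Y=0$ if no level is selected. Since $n_j\le2KM^2/\eta_j^2$,
$$\mathbb EY^2=\sum_{j\ge1}\frac{\mathbb E\Delta_j^2}{p_j}\le\frac{26^2\cdot44\,HK^2M^2(L\eta)^{2\beta}}{(2^\beta-1)^2}.$$
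Using $2^\beta-1\ge\beta\log2$ and the choice of $\eta$, we obtain
$$\|Y\|_{L^2}\le\frac{250K\sqrt H\,M(L\eta)^\beta}{\beta}=\frac M{4H}.$$

*The mean.* Steps 1 and 2 give $\mathbb EX=\mathbb E\ell_{x_0}(Q)$. By independence,
$$\mathbb E\Delta_j=\mathbb E\ell_{x_j}(Q)-\mathbb E\ell_{x_{j-1}}(Q).$$
The series $\mathbb EY=\sum_j\mathbb E\Delta_j$ converges absolutely and telescopes. By (3), $\mathbb E\ell_{x_j}(Q)\to F(Q)$. Hence $\mathbb E[X+Y]=F(Q)=V_d(s)$.

*The second moment.* The nonrecursive terms of $X$ total at most $3H$ in absolute value. The recursive term is present with probability at most $\gamma$, so its root mean square is at most $\sqrt\gamma M\le(1-\frac1{2H})M$. Therefore
$$\|X+Y\|_{L^2}\le3H+\Big(1-\frac1{2H}\Big)M+\frac M{4H}=M.$$
∎

By Lemma 2, $X_d(s)$ converges in probability to the output of `Value`$(s)$. The uniform second-moment bound gives uniform integrability. The limit therefore has mean $\lim_dV_d(s)=V^\star(s)$, and Fatou's lemma bounds its second moment by $M^2=144H^4$.

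### C.3 Analysis of the sample complexity

Average $n=\lceil8M^2/\epsilon^2\rceil$ runs of `Value`$(s)$. Abort and return zero if they require more than $64HN_\eta n$ calls in total. By the inequalities of Chebyshev and Markov, the result is within $\epsilon$ of $V^\star(s)$ with probability at least $3/4$. The median of $\lceil8\log(1/\delta)\rceil$ independent repetitions fails with probability at most $\delta$, by Hoeffding's inequality. This proves Theorem 2. ∎

## D Analysis with General Smooth Backups

### D.1 Sampling from a smooth function of unknown means

**Lemma 6.** Let $f:[-2,2]^d\to\mathbb R^K$ be smooth, with all partial derivatives of order at most $d+3$ bounded by $G$. Suppose that on $[-1,1]^d$ it takes values in the probability vectors with entries at least $\zeta>0$. Given signed coins with means $z_1,\dots,z_d$, one can sample exactly from $f(z)$. The expected number of coins is bounded in terms of $d,K,G,\zeta$ alone.

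*Proof.* Multiply $f$ by a fixed smooth cutoff that equals one on $[-1,1]^d$ and is supported in $(-2,2)^d$. Extend the product $2\pi$-periodically. On $[-1,1]^d$, we then have
$$f_a(z)=\sum_{\omega\in\mathbb Z^d}c_{a,\omega}e^{i\langle\omega,z\rangle},\qquad\sum_\omega(1+\|\omega\|_2^2)\,|c_{a,\omega}|\le G',$$
where $G'\ge1$ depends only on $d$ and $G$.

Fix a coordinate $k$ with $\omega_k\ne0$. Put $n=d\omega_k^2$ and $v=\sqrt{1+\omega_k^2/n^2}$. Draw $N\sim\mathrm{Poisson}(nv)$ coins $Y_1,\dots,Y_N$ of mean $z_k$, and form
$$E_k=e^{n(v-1)}\prod_{j\le N}\frac{1+i\omega_kY_j/n}{v}.$$
The Poisson generating function gives $\mathbb EE_k=e^{i\omega_kz_k}$. Each factor has modulus one, so $|E_k|\le e^{1/(2d)}$. Also, $\mathbb EN\le(d+1)\omega_k^2$. If $\omega_k=0$, set $E_k=1$.

Select $\omega$ with probability $|c_{a,\omega}|/G'$ and output
$$G'\,\mathrm{Re}\Big(\frac{c_{a,\omega}}{|c_{a,\omega}|}\prod_kE_k\Big).$$
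With the remaining probability, output zero. This estimator has mean $f_a(z)$, is bounded by $2G'$, and uses at most $d+1$ coins in expectation.

Divide it by $2G'$ and round it to a signed coin. The coin equals $-1$ with probability $\frac12(1-f_a(z)/(2G'))$. Double this probability by Fact 1, with slack $\zeta/(2G')$, and take the complement. The result has bias $f_a(z)/(2G')$.

Finally, propose uniformly random actions and accept each one using its coin. The accepted action has law $f(z)$, and the expected number of proposals is $2G'K$. ∎

### D.2 Proof of Theorem 3

We keep `Raw` and `Coin`, and we replace `Base` and `Tilt`. A call to `Warm` supplies a signed coin for any chosen coordinate of $z=q(s,\cdot)/H$.

For `Base`$(s,t)$, apply Lemma 6 to $z\mapsto\nabla F_s(tHz)$. By compactness and the finiteness of the family, the constants are uniform in $s$ and $t$.

For `Tilt`$(s,t)$, return `Base`$(s,1)$ with probability $1-\sqrt B$. Otherwise, apply Lemma 6 to
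$$f(z,w)=\nabla F_s(Hz)+\frac{\nabla F_s(Hz+tBw)-\nabla F_s(Hz)}{\sqrt B},$$
using `Coin`$(s,\cdot)$ for the coordinates of $w$. If these coins have means $u/B$, the mixture of the two cases has law $\nabla F_s(q+tu)$.

The entries of $f$ sum to one. As $B\to0$, its second term tends to zero on $[-2,2]^{2K}$, together with its derivatives up to order $2K+3$, uniformly in $s$ and $t$. For all small $B$, Lemma 6 therefore applies and uses at most $C_0$ coins in expectation, where $C_0$ does not depend on $B$.

Choose such a $B\le1$ with $C_0\sqrt B\le1/(2H)$, and set $\eta=B/(4H)$. Lemmas 1 and 4 complete the proof. ∎

### D.3 Simultaneous moves

Here an action is a pair $(a_1,a_2)$, and $x$ is a matrix. The backup is
$$F(x)=\max_\mu\min_\nu\ \mu^\top x\nu-\lambda\,\mathrm{KL}(\mu\,\|\,\mathrm{unif})+\lambda\,\mathrm{KL}(\nu\,\|\,\mathrm{unif}).$$
We have $F(0)=0$. The saddle point is unique and strictly positive, and $\nabla F(x)=\mu\nu^\top$. On the tangent space of the simplices, the Jacobian of the first-order conditions has a definite symmetric part. By the implicit function theorem, $F$ is $C^\infty$, so Theorem 3 applies.

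Let $(\mu',\nu')$ be the saddle point for $x'$. Subtract the two sets of first-order conditions and pair them with $\mu-\mu'$ and $\nu-\nu'$. The bilinear cross terms cancel, and Pinsker's inequality gives
$$\lambda\big(\|\mu-\mu'\|_1^2+\|\nu-\nu'\|_1^2\big)\le\|x-x'\|\big(\|\mu-\mu'\|_1+\|\nu-\nu'\|_1\big).$$
Thus Assumption 2 holds with $\beta=1$ and $L=2/\lambda$, and Theorem 2 applies as well.

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 4(a)

At the input state, action 1 pays a Bernoulli$(p)$ reward and the other actions pay zero. Every action leads to an absorbing state with zero reward. Then
$$\pi^\star(1\mid s)=\frac1{1+(K-1)e^{-p/\lambda}}.$$

A sampler with budget $T$ returns action 1 with probability $P(p)$, where $P$ is a polynomial of degree at most $T$ and $|P|\le1$ on $[0,1]$. Bernstein's growth inequality gives $|P(z)|\le(4|z|+3)^T$ for complex $z$. Consider the entire function
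$$\psi(z)=\big(1+(K-1)e^{-z/\lambda}\big)P(z)-1.$$
On $[0,1]$, we have $|\psi|\le K\epsilon$. At $z_0=\lambda(\log(K-1)+i\pi)$, we have $\psi(z_0)=-1$. On the circle $|z|=|z_0|+2$, we have $|\psi|\le C_1^{T+1}$, where $C_1>1$ depends only on $K$ and $\lambda$.

Let $w\in(0,1)$ be the harmonic measure of $[0,1]$, seen from $z_0$, in the disc bounded by this circle and slit along $[0,1]$. Since $\log|\psi|$ is subharmonic,
$$0\le w\log(K\epsilon)+(1-w)(T+1)\log C_1.$$
Rearranging proves the claim. ∎

### E.2 A tree with a hidden leaf

Let $m\ge0$ be the largest integer with $\gamma^{m+1}\ge4\lambda\log K$, and put $n=K^m$. Maximality gives $n\ge n_\lambda$.

Take a complete $K$-ary tree of depth $m$, with deterministic transitions and absorbing leaves. All rewards are zero, except that one leaf may be *marked*. Every action at a marked leaf pays one.

An unmarked tree has value zero. Let $g$ be $\gamma$ times the value of a marked tree. Applying $F_s(x)\ge\max_ax_a-\lambda\log K$ along the path to the mark gives
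$$g\ge H(\gamma^{m+1}-\lambda\log K)\ge3\lambda\log K.$$

### E.3 Proof of Theorem 4(b)

Let the $K$ actions at the input state lead, with zero reward, to $K$ separate trees. Mark one of the $Kn$ leaves uniformly at random. The optimal policy chooses the marked tree with probability at least $K^3/(K^3+K-1)\ge8/9$. A $\frac1{10}$-sampler must therefore choose it with probability greater than $3/4$.

Let $T$ be the sampler's expected cost when no leaf is marked. Couple this run with the run on the marked instance. They agree unless the mark is queried, which has probability at most $T/(Kn)$. The unmarked run chooses the marked tree with probability $1/K\le1/2$. Hence $T\ge Kn/4\ge n_\lambda/2$. ∎

### E.4 Proof of Theorem 4(c)

Let every action at the input state lead, with zero reward, to a uniformly random one of $J$ trees. The optimal value is $g$ times the fraction of marked trees. Set $\xi=4\epsilon/g$, so that $\xi\le\min\{1/4,\,2\epsilon/\lambda\}$.

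Under hypothesis $i\in\{0,1\}$, mark each tree independently with probability $p_i=1/4+i\xi$, at a uniformly random leaf. Take $J$ large enough that the marked fraction is within $\xi/8$ of $p_i$ with probability at least $1-\delta/4$.

Thresholding an $(\epsilon,\delta)$-estimate at $g(1/4+\xi/2)$ then gives a test with error at most $5\delta/4$ under each hypothesis. By the Bretagnolle–Huber inequality, the KL divergence between the two laws of the transcript is at least $\log(1/(5\delta))$.

A call contributes to this divergence only if it queries a new leaf in a tree where no mark has been found. Suppose that $k\le n-1$ leaves of that tree have already been queried. Under hypothesis $i$, the new leaf is marked with probability $h_i=1/(n/p_i-k)$. Therefore
$$\frac1{4n}\le h_0\le\frac1{3n+1},\qquad h_1\le\frac1n,\qquad h_1-h_0=h_0h_1n\Big(\frac1{p_0}-\frac1{p_1}\Big)\le\frac{16\xi}{3n}.$$
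The call contributes at most
$$\frac{(h_1-h_0)^2}{h_0(1-h_0)}\le\frac{171\,\xi^2}{n}.$$
By the chain rule, $171\,T\xi^2/n\ge\log(1/(5\delta))$. Substituting $\xi\le2\epsilon/\lambda$ and $n\ge n_\lambda$ completes the proof. ∎
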